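# The Best Rate for Partitioned Cross-Validation with Splines and Wavelets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned cross-validation averages the scores of disjoint subsamples, minimizes the average, and rescales the minimizer. This paper finds what any other choice of subsamples can gain for projection density estimators on an equally spaced grid with a fixed origin. Splines of order $r\ge2$ and Daubechies scaling functions of order $r\ge3$ are covered. For every smooth, rapidly decreasing density, the best relative error has order $n^{-1/(r+3)}$, over all data-independent weightings of subsamples of a common, sufficiently large size. One partition attains this rate, and averaging over all subsamples improves only the constant. If the score is also averaged over the position of the origin, the rate $n^{-4/(4r+5)}$ is attained.

AMS Subject Classification: primary 62G07; secondary 62G20.

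Key words and phrases: B-spline, bandwidth, cross-validation, lower bound, subsampling.

## 1. INTRODUCTION

A smoothing parameter chosen by cross-validation varies greatly from sample to sample. Marron (1987) showed that, for kernel density estimation, partitioning the sample reduces the relative error from $n^{-1/10}$ to $n^{-1/4}$. This fell short of the plug-in rate $n^{-4/13}$. He suggested that the loss arises because observations in different subsamples never interact, and speculated that N. I. Fisher's proposal of averaging over all subsamples would close the gap. He also stated that the ideas extend to other estimators, including B-splines.

Later work on kernels confirms that more subsamples help. Hall and Robinson (2009) and Barreiro-Ures et al. (2021) studied bagged cross-validation. Wang and Lindsay (2015) combined the average over all subsamples with extrapolation. Bhattacharya and Hart (2016), who average bandwidths instead of scores, found the rate $n^{-1/6}$ for one partition and $n^{-2/11}$ for many.

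It is shown here that splines behave differently. Linear splines give a direct comparison, since their optimal bandwidth and rescaling bias have the same orders as for a kernel. For smooth, rapidly decreasing densities, one partition gives the rate $n^{-1/5}$. No weighting of large subsamples of a common size, chosen independently of the data, gives a better rate. The cause is a part of the score that is linear in the observations. It is negligible for kernels, but not for projections, and interaction between subsamples cannot reduce it.

The closest work on projection estimators is by Arlot and Lerasle (2016) and Maillard (2021). The former computed variances of increments of $V$-fold scores, in which a linear term of this kind appears, and found that extra folds improve constants only. The latter found local approximations to the score for trigonometric series. Neither treats rescaled selectors or gives a lower bound over choices of subsamples.

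Section 2 defines the selectors. Section 3 gives their variance and bias, and the lower bound. Section 4 extends the bound to every locally median unbiased estimator of the subsample bandwidth, and gives a modified score that escapes it. Proofs are in the Appendix.

## 2. THE METHODS

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\varphi$ be a real function with orthonormal integer translates, and put

$$p(u,v)=\sum_{j\in\mathbb Z}\varphi(u-j)\varphi(v-j),\qquad P_h(x,y)=h^{-1}p(x/h,y/h).$$

Then $P_h$ is the kernel of an orthogonal projection, and the density estimator is

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nP_h(x,X_i).$$

In the main example, $\varphi$ is the orthonormalized B-spline of order $r$ (degree $r-1$), and $P_h$ projects on the splines with knots $h\mathbb Z$. The knot spacing $h$ will be called the bandwidth.

For a subsample with index set $S$ of size $k$, the least squares cross-validation score of Rudemo (1982) and Bowman (1984) is

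$$CV_S(h)=\frac1{k^2}\sum_{i\in S}P_h(X_i,X_i)-\frac{k+1}{k^2(k-1)}\sum_{i,j\in S,\ i\ne j}P_h(X_i,X_j).\tag{2.1}$$

Its mean is $MISE_k(h)-\int f^2$, where $MISE_k$ is the mean integrated squared error at sample size $k$.

A *design* is any probability distribution $\pi$ on the subsets of $\{1,\dots,n\}$ of size $k$. Its score is

$$CV^*(h)=\sum_S\pi(S)\,CV_S(h).$$

The *partition* puts equal weights on $m=\lfloor n/k\rfloor$ disjoint subsets. The *complete design*, which is Fisher's proposal, puts equal weights on all subsets of size $k$. A general design may use some observations more than others.

Put $\alpha=1/(2r+1)$ and $I_k=[b_1k^{-\alpha},b_2k^{-\alpha}]$, where $0<b_1<b_2$ are fixed. Let $h_k$ minimize $MISE_k$ on $I_k$, and let $\hat h^*$ be any measurable minimizer of $CV^*$ on $I_k$. The target is $h_n$, and the selector is

$$\hat h=(k/n)^{\alpha}\,\hat h^*.\tag{2.2}$$

## 3. ANALYSIS

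Write $\mathcal F\varphi(\omega)=\int\varphi(x)e^{-i\omega x}dx$ and $\theta_j=\int(f^{(j)})^2$. The following assumptions are made throughout.

(1) The function $\varphi$ is continuous, is continuously differentiable off the integers, and satisfies $|\varphi(x)|+|\varphi'(x)|\le Ce^{-c|x|}$ for some $c,C>0$. For an integer $r\ge2$, as $\omega\to0$,

$$1-|\mathcal F\varphi(\omega)|^2=a_0\omega^{2r}+a_1\omega^{2r+2}+O(\omega^{2r+4}),\qquad a_0>0,\quad a_1\ne0.$$

(2) The density $f$ is infinitely differentiable, and $f$ and its derivatives decrease faster than every power of $|x|$.

(3) $b_1<C_0<b_2$, where $C_0=(2ra_0\theta_r)^{-\alpha}$.

Splines of order $r\ge2$ satisfy (1) with $a_1>0$, because for them

$$|\mathcal F\varphi(\omega)|^{-2}=1+\omega^{2r}\sum_{j\ne0}(\omega+2\pi j)^{-2r}.$$

Daubechies scaling functions of order $r\ge3$ satisfy (1) with $a_1<0$, because for them, with some $c_r>0$,

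$$|\mathcal F\varphi(\omega)|^2=\prod_{j\ge1}\Big(1-c_r\int_0^{\omega/2^j}\sin^{2r-1}t\,dt\Big).$$

See Chapters 5–7 of Daubechies (1992) for the decay and smoothness of both families. Assumption (2) includes all finite normal mixtures.

Define $q=\partial p/\partial u+\partial p/\partial v$ and

$$\beta(u)=-\frac1{r!}\int p(u,u+z)z^r\,dz,\qquad Q=\int_0^1\!\!\int q(u,u+z)^2\,dz\,du,\qquad \kappa=r(2r+1)a_0\theta_r.$$

The periodic function $\beta$ describes the oscillation of the bias of $\hat f_h$. For splines it is the periodic Bernoulli polynomial of degree $r$ divided by $r!$ (compare Barrow and Smith 1978). Put

$$\sigma_0^2=\kappa^{-2}\int_0^1(\beta')^2\int x^2(f^{(r)})^2f,\qquad \sigma_1^2=\frac{Q}{(2r+1)\kappa}\int x^2f^2.$$

**Theorem 1:** *Suppose $k\to\infty$ and $nh_k^{2r+4}\to\infty$. Then*

$$n^{1/2}h_k^{\,r}(\hat h^*-h_k)\xrightarrow{d}N(0,\sigma^2),$$

*where $\sigma^2=\sigma_0^2+\sigma_1^2$ for the partition, and $\sigma^2=\sigma_0^2>0$ for the complete design.*

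Interaction between subsamples removes $\sigma_1^2$, but leaves $\sigma_0^2$. The reason is that, for a symmetric smoother $K_h$, the linear part of the score is governed by $(I-K_h)^2f$. For a second order kernel this has order $h^4$. For a projection $(I-P_h)^2=I-P_h$, so for linear splines it has order $h^2$. It also changes quickly with $h$, since a relative change of order $h$ moves a typical knot by a whole spacing.

The bias due to rescaling comes from the next expansion.

**Theorem 2:** *As $k\to\infty$,*

$$h_k=C_0k^{-\alpha}\{1+C_1k^{-2\alpha}+O(k^{-4\alpha})\},\qquad C_1=-(r+1)a_1\theta_{r+1}C_0^2/\kappa\ne0.$$

Variance and squared bias are balanced when $k^\alpha\sim\xi n^{1/(2r+6)}$ for some $\xi>0$. In that case the two theorems give

$$n^{1/(r+3)}(\hat h/h_n-1)\xrightarrow{d}N\big(C_1\xi^{-2},\ \sigma^2(\xi/C_0)^{2r+2}\big).\tag{3.1}$$

For linear splines this calls for about $n^{1/2}$ subsamples in the partition, against $n^{3/8}$ for kernels.

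The mean square of the limit in (3.1), minimized over $\xi$, is proportional to $\sigma^{4/(r+3)}$. So the complete design reduces the best asymptotic root mean square error by the factor $(1+\sigma_1^2/\sigma_0^2)^{1/(r+3)}$. For linear splines and the standard normal density, $\sigma_1^2/\sigma_0^2=27\sqrt3/160$ and the factor is about $1.05$.

The main result is that no other design, and no other large subsample size, improves the rate in (3.1).

**Theorem 3:** *There are $c>0$ and $k_0$, depending only on $\varphi,f,b_1,b_2$, such that for all $k_0\le k\le n$ and every design,*

$$P\big(|\hat h/h_n-1|\ge c\,n^{-1/(r+3)}\big)\ge c.\tag{3.2}$$

*Further, let two densities satisfy (2) and (3) and have different values of $C_1$. If $(k/n)^\alpha$ in (2.2) is replaced by any positive number, the same for both densities, then (3.2) holds for at least one of them. Here $c$ and $k_0$ depend on the pair, but not on that number.*

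By conditioning, the theorem also covers designs drawn at random independently of the data.

## 4. COMPARISON WITH OTHER METHODS

One might try to keep the rescaling and estimate $h_k$ by some other method. The next two results rule out a large class of such attempts. They apply the local approach that Hall and Marron (1991) and Fan and Marron (1992) used for the full sample kernel bandwidth.

Let $\mathcal G_n(T)$ be the set of densities $g$ that satisfy (2) and

$$|g-f|\le Tn^{-1/2}f,\qquad |g^{(j)}-f^{(j)}|\le1\quad(0\le j\le r+2).$$

Let $h_k(g)$ be any minimizer on $I_k$ of $MISE_k$ when the density is $g$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4:** *Suppose $k\to\infty$ and $nh_k^{2r+4}\to\infty$. For any statistics $\tilde h$ based on all $n$ observations, and any $z>0$,*

$$\lim_{T\to\infty}\liminf_{n\to\infty}\sup_{g\in\mathcal G_n(T)}P_g\big(n^{1/2}h_k^{\,r}|\tilde h-h_k(g)|>z\big)\ge2\Phi(-z/\sigma_0).$$

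*Equality holds when $\tilde h$ is the minimizer $\hat h^*$ for the complete design.*

So in this range of $k$, Fisher's proposal is efficient for the subsample bandwidth, and one partition already has the optimal order of noise.

**Theorem 5:** *Let $k\to\infty$ with $k\le n$. Let $\tilde h$ be any statistics for which $P_g(\tilde h\le h_k(g))$ and $P_g(\tilde h\ge h_k(g))$ are bounded away from zero, uniformly over $g\in\mathcal G_n(1)$ and large $n$. Then $\hat h=(k/n)^\alpha\tilde h$ satisfies (3.2) for some $c>0$ and all large $n$.*

These bounds arise because $h_k(g)$ responds to a very small ripple in $g$ whose period matches the knot spacing. A better selector should ignore such ripples. This can be arranged by averaging (2.1) over the grids $h(\mathbb Z+u)$, $0\le u<1$. The device is that of the averaged shifted histogram (Scott 1985), but here it is applied only to the score. The estimator $\hat f_h$ and the target $h_n$ are unchanged. The effect is to replace $P_h(x,y)$ in (2.1) by $h^{-1}L((x-y)/h)$, where

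$$L(z)=\int\varphi(u)\varphi(u+z)\,du.$$

Let $\bar h$ be the selector (2.2) computed from this score.

**Theorem 6:** *For the partition with $k\asymp n^{(2r+1)/(2r+4)}$,*

$$\bar h/h_n-1=O_p(n^{-1/(r+2)}).$$

*For the complete design with $k\asymp n^{(4r+2)/(4r+5)}$,*

$$\bar h/h_n-1=O_p(n^{-4/(4r+5)}).$$

*Both bounds also hold, with $r=2$, for the ordinary score of a kernel estimator whose kernel $K$ is a symmetric, compactly supported, continuously differentiable density. In that case $h_n$ and $C_0$ are those of the kernel estimator.*

The rates for $r=2$ are collected below. The middle row is exact, and the others are upper bounds. The first entry is due to Marron (1987).

| Score | Partition | Complete design |
|---|---|---|
| Kernel | $n^{-1/4}$ | $n^{-4/13}$ |
| Linear spline | $n^{-1/5}$ | $n^{-1/5}$ |
| Linear spline, origin averaged | $n^{-1/4}$ | $n^{-4/13}$ |

For linear splines, $C_0$ depends on $f$ only through $\int(f'')^2$. So by Theorem 2, the plug-in rate $n^{-4/13}$ used for comparison by Marron is available for them too. His speculation that the complete design reaches this rate is correct for kernels under (2). It fails for linear splines, and holds again once the origin is averaged out.

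The lower bounds do not cover the histogram ($r=1$), a data-dependent origin or subsample size, or extrapolation from several subsample sizes.

## APPENDIX

It is convenient to use $\nu=1/h$. Put $\nu_k=1/h_k$ and $J=\{1/h:h\in I_k\}$. Write $P_\nu$ for $P_h$ and $M(\nu)$ for $MISE_k(h)$. A dot denotes $d/d\nu$. On $J$ one has $\nu^{2r+1}\asymp k$.

Throughout, $k$ is large, and $c,C$ are positive constants that do not depend on $n$, $k$ or the design. Expectations are under $f$ unless marked otherwise. Note that $p(u+1,v+1)=p(u,v)$. By (1), $p$ and its first partial derivatives are bounded by $Ce^{-c|u-v|}$, and the derivatives are continuous when neither argument is an integer.

**Proof of Theorem 2:** Directly,

$$M(\nu)=\int f^2+k^{-1}\!\int P_\nu(x,x)f(x)\,dx-(1+k^{-1})\iint P_\nu(x,y)f(x)f(y)\,dx\,dy.\tag{A.1}$$

The Fourier coefficients of $u\mapsto p(u,u+z)$ are

$$p_j(z)=\int\varphi(u)\varphi(u+z)e^{-2\pi iju}du.$$

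They are bounded by $Ce^{-c|z|}$, and $p_0=L$. The last two integrals in (A.1) equal

$$\nu\sum_jp_j(0)\int f(x)e^{2\pi ij\nu x}dx\quad\text{and}\quad\sum_j\int p_j(z)\int f(x)f(x+z/\nu)e^{2\pi ij\nu x}dx\,dz.$$

Repeated integration by parts in $x$ shows that the sums over $j\ne0$, and their derivatives in $\nu$, decrease faster than every power of $\nu$. The terms with $j=0$ are $\nu$ and

$$(2\pi)^{-1}\int|\mathcal F\varphi(h\omega)|^2|\mathcal Ff(\omega)|^2d\omega,$$

which is a smooth even function of $h$. (This decomposition is that of Blu and Unser 1999.) Hence

$$M(\nu)=\frac{\nu-\theta_0}{k}+(1+k^{-1})\big\{a_0\theta_r\nu^{-2r}+a_1\theta_{r+1}\nu^{-2r-2}+O(\nu^{-2r-4})\big\},$$

and this expansion may be differentiated twice. In particular,

$$\ddot M(\nu)=2\kappa\nu^{-2r-2}\{1+o(1)\}\quad\text{uniformly on }J.\tag{A.2}$$

By (3), $\dot M$ changes sign in $J$. Its unique zero there satisfies

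$$\frac1{k+1}=2ra_0\theta_rh_k^{2r+1}\Big\{1+\frac{(r+1)a_1\theta_{r+1}}{ra_0\theta_r}h_k^2+O(h_k^4)\Big\}.$$

Solving for $h_k$, and using $k^{-1}=O(h_k^4)$, gives the theorem. ∎

Two pieces of notation will be used from now on. Put $\mu=\ddot M(\nu_k)$ and $R=(k/n)^\alpha h_k/h_n$. By Theorem 2,

$$\hat h/h_n=R\,\hat h^*/h_k,\qquad \log R=C_1(k^{-2\alpha}-n^{-2\alpha})+O(k^{-4\alpha}).\tag{A.3}$$

**The noise in the score.** For a design $\pi$ and $i\ne j$, define

$$w_i=\frac{\pi\{S:i\in S\}}{k},\qquad w_{ij}=\frac{\pi\{S:i,j\in S\}}{k(k-1)},\qquad n_0=\Big(\sum_iw_i^2\Big)^{-1},\qquad W=\sum_{i\ne j}w_{ij}^2.$$

Then

$$\sum_iw_i=1,\quad\sum_{j\ne i}w_{ij}=w_i,\quad w_{ij}\le\frac{w_i}{k-1},\quad n_0\le n,\quad W\le\frac1{n_0(k-1)}.\tag{A.4}$$

Let $Y(\nu)=CV^*-E\,CV^*$. This process is absolutely continuous, and $\hat\nu=1/\hat h^*$ minimizes $M+Y$ on $J$. Differentiating $\nu p(\nu x,\nu y)$ gives

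$$\dot P_\nu(x,y)=\nu x\,q(\nu x,\nu y)+O(e^{-c\nu|x-y|}).\tag{A.5}$$

This justifies differentiation under expectations, and gives

$$E|\dot P_\nu(x,X_1)|^j\le C\nu^{j-1}(1+|x|)^j,\qquad j=1,2,4.\tag{A.6}$$

Put

$$\gamma_\nu(x)=E\dot P_\nu(x,X_1),\qquad \ell_\nu(x)=k^{-1}\dot P_\nu(x,x)-2(1+k^{-1})\gamma_\nu(x),$$

$$G_\nu(x,y)=\dot P_\nu(x,y)-\gamma_\nu(x)-\gamma_\nu(y)+E\gamma_\nu(X_1).$$

The Hoeffding decomposition is

$$\dot Y(\nu)=\sum_iw_i\{\ell_\nu(X_i)-E\ell_\nu(X_i)\}-(1+k^{-1})\sum_{i\ne j}w_{ij}G_\nu(X_i,X_j).\tag{A.7}$$

Its two parts are orthogonal. With the arguments $X_1$ and $(X_1,X_2)$ suppressed,

$$E\dot Y(\nu)\dot Y(\nu')=n_0^{-1}\operatorname{Cov}(\ell_\nu,\ell_{\nu'})+2(1+k^{-1})^2W\,EG_\nu G_{\nu'}.\tag{A.8}$$

Finally, put $\psi_\nu(x)=\kappa^{-1}xf^{(r)}(x)\beta'(\nu x)$ and $s=\nu_k^{-r}n_0^{-1/2}$.

**Lemma 1:**

*(a) $\sigma_0>0$, and uniformly for $\nu\in J$ and almost all $x$,*

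$$\ell_\nu(x)=2\kappa\nu^{-r}\{\psi_\nu(x)+O((1+|x|)/\nu)\}.$$

*(b) If $k\to\infty$, $\nu,\nu'\in J$ and $\nu-\nu'\to0$, then*

$$\nu^{2r}\operatorname{Cov}(\ell_\nu,\ell_{\nu'})\to4\kappa^2\sigma_0^2,\qquad\nu^{-1}EG_\nu G_{\nu'}\to Q\int x^2f^2,$$

*and $\|\dot Y(\nu)-\dot Y(\nu')\|_2=o(s)$.*

*(c) $\|\dot Y(\nu)\|_4\le Cs$ for all $\nu\in J$ and all designs.*

**Proof:** (a) The periodic function $F(u,\omega)=\int p(u,u+z)e^{i\omega z}dz$ has Fourier coefficients $\mathcal F\varphi(\omega+2\pi j)\overline{\mathcal F\varphi(\omega)}$. Orthonormality gives $\sum_j|\mathcal F\varphi(\omega+2\pi j)|^2=1$. So by Parseval's identity,

$$\int_0^1|1-F(u,\omega)|^2du=1-|\mathcal F\varphi(\omega)|^2.$$

Compare powers of $\omega$, using (1). It follows that $\int p(u,u+z)z^jdz$ equals $1$ for $j=0$ and $0$ for $0<j<r$, and that $\int_0^1\beta^2=a_0$.

Since $\mathcal FL=|\mathcal F\varphi|^2$, the moments of $L$ of orders $1,\dots,2r-1$ vanish. Therefore $\int_0^1\beta=0$, and the Lipschitz function $\beta$ is not constant. Also $f^{(r)}$ cannot vanish throughout $\{f>0\}$, for then it would vanish everywhere. Hence $\sigma_0>0$.

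Taylor's formula now gives

$$EP_\nu(x,X_1)=f(x)+\nu^{-r}\int p(\nu x,\nu x+z)\,z^rH(x,z/\nu)\,dz,$$

where

$$H(x,y)=\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}f^{(r)}(x+ty)\,dt.$$

By (2), $H$ and $\partial H/\partial y$ are bounded, and $|x|\,|H(x,y)-f^{(r)}(x)/r!|\le C|y|(1+|y|)$. Differentiation in $\nu$ yields, uniformly in $x$,

$$\gamma_\nu(x)=-\nu^{-r}\{xf^{(r)}(x)\beta'(\nu x)+O(\nu^{-1})\}.$$

By (A.5), $k^{-1}\dot P_\nu(x,x)=O(\nu^{-2r}(1+|x|))$. This proves (a). It also shows that $G_\nu-\dot P_\nu=O(\nu^{-r})$, so (A.6) holds for $G_\nu$ as well.

(b) By the Riemann–Lebesgue lemma, $(X_1,\nu X_1,\nu'X_1)$ converges in law to $(X_1,U,U)$. Here the last two coordinates are taken on the circle $\mathbb R/\mathbb Z$, and $U$ is uniform and independent of $X_1$. The function $\beta'$ is bounded, is continuous off the integers, and has mean zero. So the first limit follows from (a).

For the second limit, substitute $y=x+z/\nu$ and use (A.5). Up to $o(1)$, the quantity $\nu^{-1}EG_\nu G_{\nu'}$ equals

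$$\int E\big[X_1^2f(X_1+z/\nu)\,q(\nu X_1,\nu X_1+z)\,q(\nu'X_1,\nu'X_1+z\nu'/\nu)\big]\,dz.$$

For each $z$ the expectation tends to $\int x^2f^2\cdot Eq(U,U+z)^2$. It is bounded by $Ce^{-c|z|}$, so dominated convergence applies.

For the last claim, apply both limits to the pairs $(\nu,\nu)$, $(\nu,\nu')$ and $(\nu',\nu')$ in (A.8), and note that $W\nu\le Cs^2$.

(c) Burkholder's and Minkowski's inequalities give $\|\sum\xi_i\|_4^2\le C\sum\|\xi_i\|_4^2$ for martingale differences $\xi_i$. With (a), this bounds the first sum in (A.7).

The second sum is $2\sum_i\xi_i$, where the $\xi_i=\sum_{j<i}w_{ij}G_\nu(X_i,X_j)$ are martingale differences. Given $X_i$, the terms of $\xi_i$ are independent and centered. By (A.6) and (A.4),

$$E\xi_i^4\le C\nu^2\Big(\sum_jw_{ij}^2\Big)^2+C\nu^3\sum_jw_{ij}^4\le Cw_i^4\{(\nu/k)^2+(\nu/k)^3\}\le Cw_i^4\nu^{-4r}.$$

Hence $\sum\|\xi_i\|_4^2\le Cs^2$. ∎

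**Lemma 2:** *Let $Z$ be an absolutely continuous process on $J$ with $E|\dot Z(\nu)|\le\tau$ for all $\nu\in J$. Let $\tilde\nu$ minimize $M+Z$ on $J$.*

*(a) $P(|\tilde\nu-\nu_k|>T\tau/\mu)\le C/T$ for all $T>0$.*

*(b) Suppose also that $k\to\infty$, that $\tau/\mu\to0$, and that $E|\dot Z(\nu)-\dot Z(\nu_k)|=o(\tau)$ whenever $\nu-\nu_k\to0$. Then*

$$\tilde\nu-\nu_k=-\dot Z(\nu_k)/\mu+o_p(\tau/\mu).$$

**Proof:** Suppose $\delta<|\tilde\nu-\nu_k|\le2\delta$. By (A.2), the integral of $|\dot Z|$ over $J\cap[\nu_k-2\delta,\nu_k+2\delta]$ is then at least $c\mu\delta^2$. By Markov's inequality this has probability at most $C\tau/(\mu\delta)$. Summing over $\delta=2^jT\tau/\mu$, $j\ge0$, proves (a).

Under the conditions of (b), uniformly for bounded $t$,

$$\mu\tau^{-2}\{(M+Z)(\nu_k+t\tau/\mu)-(M+Z)(\nu_k)\}=t^2/2+t\dot Z(\nu_k)/\tau+o_p(1).$$

Both $\dot Z(\nu_k)/\tau$ and, by (a), the minimizing value of $t$ are $O_p(1)$. So that value is $-\dot Z(\nu_k)/\tau+o_p(1)$. ∎

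**Proof of Theorem 1:** Here $k/n\to0$, $n_0\sim n$, and $s/\mu\asymp\nu_k^{r+2}n^{-1/2}\to0$. Lemmas 1 and 2, together with (A.2), give

$$n^{1/2}h_k^r(\hat h^*-h_k)=(2\kappa)^{-1}n^{1/2}\nu_k^r\,\dot Y(\nu_k)+o_p(1).\tag{A.9}$$

For the complete design, $w_i=1/n$ and $W=1/\{n(n-1)\}$. The second sum in (A.7) then has variance $O(\nu_k/n^2)=o(s^2)$. So by Lemma 1(a),

$$n^{1/2}h_k^r(\hat h^*-h_k)=n^{-1/2}\sum_i\{\psi_{\nu_k}(X_i)-E\psi_{\nu_k}\}+o_p(1).\tag{A.10}$$

The summands are bounded, and their variance tends to $\sigma_0^2$. This gives the normal limit.

For the partition, $W\sim1/(nk)$ and $\nu_k^{2r+1}/k\to2\kappa/(2r+1)$. By (A.8) and Lemma 1(b), the variance of the leading term in (A.9) tends to $\sigma_0^2+\sigma_1^2$. That term is $m^{-1/2}$ times a sum of $m$ independent, identically distributed, centered variables. Their fourth moments are bounded, by Lemma 1(c) applied to a design with one subsample. Since $m\to\infty$, Lyapunov's theorem applies. ∎

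For a general design $\hat h^*$ need not be asymptotically normal. The next lemma shows directly that it cannot concentrate near any point. Put

$$d=k^{(r+1)\alpha}n_0^{-1/2}\asymp s/(\mu\nu_k).$$

**Lemma 3:** *For every design and every $t>0$,*

$$P\big(|\log(\hat\nu/t)|\ge c\min(d,k^{-\alpha})\big)\ge c.$$

**Proof:** Moving $t$ to the nearest point of $J$ can only reduce $|\log(\hat\nu/t)|$, so assume $t\in J$. For a small constant $\eta\in(0,1)$, put

$$\delta=\eta\min(1,s/\mu),\qquad V=J\cap[t-\eta\delta,t+\eta\delta].$$

Let $t'\in J$ be reached from $t$ by a step of length $\delta$ toward $\nu_k$, in either direction if $t=\nu_k$. It will be shown that, with probability bounded below, the score at $t'$ is smaller than everywhere on $V$.

If $|t-\nu_k|\ge\delta$, then $t'$ lies between $\nu_k$ and $V$, so $M(t')\le\min_VM$ by convexity. Otherwise $|t'-\nu_k|\le\delta$, and (A.2) applies. In both cases,

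$$M(t')-\min_VM\le C\mu\delta^2\le C\eta s\delta.\tag{A.11}$$

Let $\Delta=Y(t')-Y(t)$, which has mean zero. By Lemma 1(c), $\|\Delta\|_4\le Cs\delta$. By Lemma 1(b), there is $\eta_0>0$ such that $\operatorname{Cov}(\ell_\nu,\ell_{\nu'})\ge c\nu_k^{-2r}$ whenever $k$ is large, $\nu,\nu'\in J$ and $|\nu-\nu'|\le\eta_0$. For $\eta\le\eta_0$, the orthogonality in (A.7) gives

$$E\Delta^2\ge n_0^{-1}\operatorname{Var}\int_t^{t'}\ell_\nu(X_1)\,d\nu\ge cs^2\delta^2.$$

By Hölder's inequality, the negative part of $\Delta$ satisfies

$$2E\Delta^-=E|\Delta|\ge\|\Delta\|_2^3/\|\Delta\|_4^2\ge cs\delta.$$

The Paley–Zygmund inequality applied to $\Delta^-$ gives $c_1>0$, independent of $\eta\le\eta_0$, with

$$P(\Delta\le-c_1s\delta)\ge c_1.\tag{A.12}$$

By Markov's inequality and Lemma 1(c),

$$P\Big(\int_V|\dot Y|\ge c_1s\delta/2\Big)\le C\eta/c_1.\tag{A.13}$$

Fix $\eta$ so that the bound in (A.11) is less than $c_1s\delta/2$ and the bound in (A.13) is less than $c_1/2$. With probability at least $c_1/2$, one then has $(M+Y)(t')<\min_V(M+Y)$, and so $|\hat\nu-t|>\eta\delta$. Since $\hat\nu$ and $t$ both have order $k^\alpha$, the lemma follows. ∎

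**Proof of Theorem 3:** Put $\rho=n^{-1/(r+3)}$. It is enough to prove (3.2) with $|\log(\hat h/h_n)|$ in place of $|\hat h/h_n-1|$. Since $r\ge2$,

$$k^{-\alpha}\ge n^{-1/(2r+1)}\ge\rho.\tag{A.14}$$

Let $\eta\in(0,1)$ be a constant to be chosen.

First suppose $d\ge\eta\rho$. For any nonrandom rescaling factor, $\hat h/h_n=t/\hat\nu$ with $t$ nonrandom. So Lemma 3 and (A.14) give the result.

Now suppose $d<\eta\rho$. Since $n_0\le n$,

$$k^{(r+1)\alpha}<\rho n^{1/2}=\rho^{-(r+1)/2}.$$

Thus $k^{-2\alpha}>\rho$ and $k/n<n^{-5/(2r+6)}$. For large $k_0$, (A.3) then gives $|\log R|\ge c_2\rho$, with $c_2>0$ independent of $\eta$. By Lemmas 1(c) and 2(a),

$$P\big(|\log(\hat h^*/h_k)|>c_2\rho/2\big)\le Cd/\rho\le C\eta.$$

Choose $\eta$ to make this at most $1/2$. Then $|\log(\hat h/h_n)|\ge c_2\rho/2$ with probability at least $1/2$.

For the second assertion, note that the division into cases does not depend on the density, and that the first case allows any factor. In the second case, a change of factor adds the same number to $\log R$ for both densities. By (A.3), the two values of $\log R$ differ by at least $ck^{-2\alpha}\ge c\rho$. So one of them has modulus at least $c\rho/2$, and the argument above applies to that density. ∎

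**Proof of Theorem 4:** Let $g=f(1+\epsilon u)$ be a density, where $\epsilon>0$, $Eu(X_1)=0$, and $u$ is bounded uniformly in $k$. Let $Z$ be the difference between $MISE_k$ under $g$ and under $f$. By (A.1) and (A.6),

$$\dot Z(\nu)=\epsilon E(u\ell_\nu)+O(\epsilon^2).$$

Suppose $k\to\infty$ and $\epsilon\nu_k^{r+2}\to0$. By Lemma 1(a) and (b), Lemma 2(b) applies to this nonrandom $Z$ with $\tau=C\epsilon\nu_k^{-r}$. It gives

$$h_k(g)/h_k-1=\epsilon\nu_k^{r+1}\{E(u\psi_{\nu_k})+o(1)\}.\tag{A.15}$$

Let $\chi$ be a nonzero partial sum of the Fourier series of $\beta'$. Let $u_k(x)$ be $\kappa^{-1}xf^{(r)}(x)\chi(\nu_kx)$ minus its mean under $f$. As in Lemma 1(b), both $Eu_k^2$ and $E(u_k\psi_{\nu_k})$ tend to

$$v^2=\sigma_0^2\int_0^1\chi^2\Big/\int_0^1(\beta')^2.$$

The derivatives of $fu_k$ up to order $r+2$ are uniformly $O(\nu_k^{r+2})$. So for each real $t$, the density $g_t=f(1+tn^{-1/2}u_k)$ lies in $\mathcal G_n(T)$ for some $T$ and all large $n$.

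Taylor expansion shows that the log likelihood ratio of $g_t$ to $f$ is $t\Delta_n-t^2v^2/2+o_p(1)$, where $\Delta_n=n^{-1/2}\sum u_k(X_i)\xrightarrow{d}N(0,v^2)$. By (A.15),

$$\vartheta_n(t):=n^{1/2}h_k^r\{h_k(g_t)-h_k\}\to tv^2.$$

Under these two conditions, the Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that any statistics $T_n$ satisfy

$$\sup_{A\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in A}P_{g_t}(|T_n-\vartheta_n(t)|>z)\ge2\Phi(-z/v).$$

Taking longer partial sums makes $v\to\sigma_0$. This proves the inequality.

For equality, take any sequence $g_n\in\mathcal G_n(T)$. Its likelihood ratio has second moment at most $(1+T^2/n)^n$. So for every event $B$,

$$P_{g_n}(B)^2\le e^{T^2}P_f(B).\tag{A.16}$$

Hence (A.10) also holds under $g_n$. Subtracting (A.15), with $\epsilon=n^{-1/2}$, gives

$$n^{1/2}h_k^r\{\hat h^*-h_k(g_n)\}=n^{-1/2}\sum_i\{\psi_{\nu_k}(X_i)-E_{g_n}\psi_{\nu_k}\}+o_p(1).$$

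Under $g_n$ this tends in law to $N(0,\sigma_0^2)$. ∎

**Proof of Theorem 5:** Keep $\rho$, $u_k$ and $v$ as above. Put

$$\epsilon=\eta\min(n^{-1/2},\nu_k^{-r-2}),\qquad g_\pm=f(1\pm\epsilon u_k).$$

Relation (A.15) holds along every sequence with $k\to\infty$ and $\epsilon\nu_k^{r+2}\to0$. So $\eta>0$ can be fixed so small that, for large $k$, both $g_\pm$ lie in $\mathcal G_n(1)$ and

$$\pm\log\{h_k(g_\pm)/h_k\}\ge v^2\epsilon\nu_k^{r+1}/2.$$

By hypothesis and (A.16), the events $\{\tilde h\ge h_k(g_+)\}$ and $\{\tilde h\le h_k(g_-)\}$ both have probability bounded below under $f$. On the one that matches the sign of $\log R$,

$$|\log(\hat h/h_n)|\ge|\log R|+c\min(k^{(r+1)\alpha}n^{-1/2},\,k^{-\alpha}).$$

If $k^{-2\alpha}\le\rho$, the minimum is at least $\rho$, by (A.14). Otherwise $|\log R|\ge c\rho$, as in the proof of Theorem 3. ∎

**Proof of Theorem 6:** The mean of the modified score is obtained by deleting the terms with $j\ne0$ in the proof of Theorem 2. So (A.2), Lemma 2 and the expansion in Theorem 2 all apply to this mean and its minimizer.

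Consider the decomposition (A.7) for the modified score. The diagonal term is not random. The moments of $L$ of orders $1,\dots,2r-1$ vanish, so uniformly in $x$,

$$\gamma_\nu(x)=-\nu^{-2}\int zL(z)f'(x+z/\nu)\,dz=O(\nu^{-2r-1}).$$

The derivative of $\nu L(\nu(x-y))$ is $O(e^{-c\nu|x-y|})$, so $EG_\nu^2\le C/\nu$. Both designs have $n_0\asymp n$, and (A.8) gives

$$\|\dot Y(\nu)\|_2\le C\{\nu^{-2r-1}n^{-1/2}+(W/\nu)^{1/2}\}.$$

By Lemma 2(a) and (A.3),

$$\bar h/h_n-1=O_p\big(n^{-1/2}+\nu_k^{2r+1/2}W^{1/2}+\nu_k^{-2}\big).$$

For the partition $W\asymp1/(nk)$, and for the complete design $W\asymp n^{-2}$. The stated choices of $k$ give the two rates.

For a kernel estimator, the averaged score is

$$k^{-1}\nu\int K^2-\sum_{i\ne j}w_{ij}\,\nu\,(L_K+k^{-1}K*K)(\nu(X_i-X_j)),\qquad L_K=2K-K*K.$$

Here $1-\mathcal FL_K=(1-\mathcal FK)^2$, whose expansion begins with a positive multiple of $\omega^4$. So $L_K$ can take the place of $L$, with $r=2$. The term $k^{-1}K*K$ adds $O(k^{-1}\nu^{-2})$ to $\gamma_\nu$, and adds $k^{-1}$ times a smooth even function of $h$ to the mean. It follows that $\ddot M\asymp\nu^{-6}$ on $J$ and $h_k=C_0k^{-1/5}\{1+O(k^{-2/5})\}$. The same argument then applies. ∎

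**Constants for linear splines:** Here $a_0=1/720$ and $\int_0^1(\beta')^2=1/12$. Expanding $q$ gives

$$Q=2\int(\varphi')^2-2\sum_j\Big\{\int\varphi'(x)\varphi(x-j)\,dx\Big\}^2.$$

By Parseval's identity, the integral and the sum are the means over a period of $6(1-\cos\omega)/(2+\cos\omega)$ and $9\sin^2\omega/(2+\cos\omega)^2$. These means are $6\sqrt3-6$ and $6\sqrt3-9$, so $Q=6$. For the standard normal density,

$$\theta_2=\frac3{8\sqrt\pi},\qquad\int x^2f^2=\frac1{4\sqrt\pi},\qquad\int x^2(f'')^2f=\frac1{9\sqrt3\,\pi}.$$

These give $\sigma_1^2/\sigma_0^2=27\sqrt3/160$.

## REFERENCES

Arlot, S. and Lerasle, M. (2016), "Choice of V for V-fold cross-validation in least-squares density estimation," *Journal of Machine Learning Research*, 17(208), 1-50.

Barreiro-Ures, D., Cao, R., Francisco-Fernández, M. and Hart, J. D. (2021), "Bagging cross-validated bandwidths with application to big data," *Biometrika*, 108, 981-988.

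Barrow, D. L. and Smith, P. W. (1978), "Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots," *Quarterly of Applied Mathematics*, 36, 293-304.

Bhattacharya, A. and Hart, J. D. (2016), "Partitioned cross-validation for divide-and-conquer density estimation," arXiv:1609.00065.

Blu, T. and Unser, M. (1999), "Quantitative Fourier analysis of approximation techniques: Part I, interpolators and projectors," *IEEE Transactions on Signal Processing*, 47, 2783-2795.

Bowman, A. (1984), "An alternative method of cross-validation for the smoothing of density estimates," *Biometrika*, 71, 353-360.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, SIAM, Philadelphia.

Fan, J. and Marron, J. S. (1992), "Best possible constant for bandwidth selection," *Annals of Statistics*, 20, 2057-2070.

Hall, P. and Marron, J. S. (1991), "Lower bounds for bandwidth selection in density estimation," *Probability Theory and Related Fields*, 90, 149-173.

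Hall, P. and Robinson, A. P. (2009), "Reducing variability of crossvalidation for smoothing-parameter choice," *Biometrika*, 96, 175-186.

Maillard, G. (2021), "Local asymptotics of cross-validation in least-squares density estimation," arXiv:2106.09962.

Marron, J. S. (1987), "Partitioned cross-validation," *Econometric Reviews*, 6, 271-283.

Rudemo, M. (1982), "Empirical choice of histograms and kernel density estimators," *Scandinavian Journal of Statistics*, 9, 65-78.

Scott, D. W. (1985), "Averaged shifted histograms: effective nonparametric density estimators in several dimensions," *Annals of Statistics*, 13, 1024-1040.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

Wang, Q. and Lindsay, B. G. (2015), "Improving cross-validated bandwidth selection using subsampling-extrapolation techniques," *Computational Statistics and Data Analysis*, 89, 51-71.
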